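\documentclass{amsart}
\usepackage{amssymb,amsfonts,amsmath}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Zp}{\mathbb{Z}_{p}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bP}{\boldsymbol{P}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\bG}{\boldsymbol{\Gamma}}
\newcommand{\TW}{\boldsymbol{T}_{\boldsymbol{W}}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\I}{\mathcal{I}}
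\newcommand{\A}{\mathcal{A}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Ran}{\mathcal{R}}
\newcommand{\Tak}{\mathcal{T}}
\newcommand{\Per}{\mathrm{Per}}

\begin{document}
\emergencystretch=3em

\title[Ultrametric Diffusion in Noisy $p$-Adic DNNs]{Ultrametric Diffusion in Noisy $p$-Adic Deep Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We derive ultrametric diffusion from the dynamics of individual neurons. The network is a recurrent $p$-adic deep neural network with noisy binary neurons, a power-law radial kernel, a global inhibition and a constant input; its couplings are not random. Below a critical gain it has one macroscopic state. Above that gain, for all but countably many inputs in an interval, the states form a Cantor set, and the free-energy barriers between them define an ultrametric which governs the dynamics. For $p=2$, and for odd $p$ under a condition on the input, the states are labelled by the $p$-adic integers. In this case we compute all the barriers and prove that, uniformly over all time scales, the label follows the $p$-adic master equation of Avetisov, Bikulov and Kozyrev, with Arrhenius rates. The results hold as the number of levels of the tree tends to infinity, throughout the supercritical phase, both for fixed noise and for noise that vanishes at any rate. This answers, for these kernels, a question of Z\'{u}\~{n}iga-Galindo.
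\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation}
A basic postulate of $p$-adic mathematical physics is that a complex system moves among its states by \emph{ultrametric diffusion}. The states are labelled by $p$-adic numbers, the barrier between two of them depends only on the distance between their labels, and the probability density obeys the master equation
\begin{equation}
\partial_{t}\varrho(\xi,t)=\int_{\Zp}\omega(|\xi-\xi'|_{p})\bigl(\varrho(\xi',t)-\varrho(\xi,t)\bigr)\,d\xi', \label{Master}
\end{equation}
where $\omega$ is given by the Arrhenius law \cite{ABK,ABKO,OS}. In these models (\ref{Master}) is an assumption. It is not deduced from the motion of the components of the system.

In \cite{ZG}, Z\'{u}\~{n}iga-Galindo used $p$-adic deep neural networks (DNNs) to relate the hierarchical and the critical organization of neural systems. He proved that nonnegative radial kernels have a critical point at total coupling one. He then asked whether, for radial kernels with strong couplings at several levels, a small noise turns the dynamics into an ultrametric random walk on the stable states, with rates determined by the levels of the tree \cite[Section 10.8, Problem (3)]{ZG}. We prove this for power-law kernels with a global inhibition, and thereby obtain (\ref{Master}) from a microscopic model. The noise need not be small: the walk appears as soon as the critical point is crossed.

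\subsection{The model}
Fix a prime $p$, an exponent $0<\alpha<1$, a gain $\lambda>0$, an inhibition $b>0$ and an input $u\in\mathbb{R}$. Let $\bP_{j}$ be the operator that averages a function on $\Zp$ over the balls of radius $p^{-j}$. On the tree $G_{l}=\Zp/p^{l}\Zp$ we take the radial kernel
\begin{equation}
\TW=\sum_{j=0}^{l}c_{j}\bP_{j}-b\bP_{0},\quad c_{0}=\lambda p^{-\alpha l},\quad c_{j}=\lambda(1-p^{-\alpha})p^{-\alpha(l-j)}\ \ (j\geq1), \label{Kernel}
\end{equation}
so that $\sum_{j}c_{j}=\lambda$. Each leaf carries $M\geq1$ neurons with values $\pm1$. We set
\[
N=N_{l}=Mp^{l},\qquad s=s_{l}=\lambda Mp^{(1-\alpha)l}.
\]
The \emph{activity} $\ba_{\sigma}$ of a configuration $\sigma\in\{\pm1\}^{N}$ is the function on $\Zp$ whose value on $I+p^{l}\Zp$ is the mean of the neurons of the leaf $I$. Put $m(\sigma)=\int\ba_{\sigma}$ and
\[
\pi(\sigma)\propto\exp\Bigl(\frac{N}{2}\langle\ba_{\sigma},\TW\ba_{\sigma}\rangle+Nu\,m(\sigma)\Bigr).
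\]
The \emph{noisy $p$-adic DNN} is the Markov process in which the neuron $i$ changes sign at rate $\pi(\sigma^{i})/(\pi(\sigma)+\pi(\sigma^{i}))$, where $\sigma^{i}$ is the resulting configuration. Equivalently, each neuron is reset at rate one to $\pm1$ with probability $(1\pm\tanh h)/2$, where $h$ is $u$ plus the input from the other neurons. We start the process from its reversible law $\pi$, and write $\ba(t)$ for its activity.

For fixed $l$ and $M\rightarrow\infty$, the law of large numbers \cite{Kurtz} gives $\partial_{t}\ba=-\ba+\tanh(\TW\ba+u)$. Then $\bh=\TW\ba+u$ solves
\begin{equation}
\partial_{t}\bh=-\bh+\TW(\tanh\bh)+u, \label{Deterministic}
\end{equation}
which is the dynamics of \cite{ZG}. Thus $1/M$ is the intensity of the noise. The excitatory weights decay like $|x-y|_{p}^{-1-\alpha}$, as in Dyson's hierarchical model \cite{Dyson}.

\subsection{Terminology}
Unless otherwise stated, limits are taken as $l\rightarrow\infty$, with $M=M_{l}$ either equal to a constant $M_{\infty}$ (\emph{fixed noise}) or tending to $M_{\infty}=\infty$ at an arbitrary rate (\emph{vanishing noise}). In both cases $\log N=o(s)$ and $s=o(N)$. A \emph{state} is a point in the support of the limiting law of the activity. Remark \ref{Remark_states} relates these states to the equilibria of (\ref{Deterministic}).

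In Section \ref{Section_critical} we define the critical gain $\lambda_{c}\in[1,\infty)$ and the spontaneous activity $m_{\ast}$, which is positive for $\lambda>\lambda_{c}$. For vanishing noise, $\lambda_{c}=1$ and $m_{\ast}=\tanh(\lambda m_{\ast})$. We call the network \emph{supercritical} if
\begin{equation}
\lambda>\lambda_{c},\qquad|u|<bm_{\ast},\qquad v:=\frac{1}{2}\Bigl(1+\frac{u}{bm_{\ast}}\Bigr)\notin\Z[1/p]. \label{Super}
\end{equation}
The last condition excludes countably many inputs. Write $v=\sum_{j\geq1}v_{j}p^{-j}$ in base $p$. We say that $v$ is \emph{radial} if every digit $v_{j}$ is $0$ or $p-1$. For $p=2$ this is always the case.

\subsection{Main results}
If $\lambda<\lambda_{c}$ or $|u|>bm_{\ast}$, there is one state, and it is constant (Proposition \ref{Prop_unique}). A supercritical network has a Cantor set $\M$ of states (Theorem \ref{Theorem_states}). The barrier $\Delta(f,f')$ between two states is an ultrametric on $\M$ (Proposition \ref{Prop_ultrametric}). After a time $e^{\theta s}$, the network is uniformly distributed on the $\Delta$-ball of radius $\theta$ around its initial state (Theorem \ref{Theorem_balls}).

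When $v$ is radial, the states are the translates $f_{\xi}$, $\xi\in\Zp$, of a single pattern: the sphere $|x-\xi|_{p}=p^{1-j}$ is active or silent according to the digit $v_{j}$. Theorem \ref{Theorem_barriers} gives a formula for the barrier $\Delta_{k}$ between two states with $|\xi-\xi'|_{p}=p^{1-k}$.

Our main result is Theorem \ref{Theorem_main}. It says that $\ba(t)$ is approximated in law, \emph{uniformly over all times}, by $f_{\xi(t)}$, where $\xi(t)$ is the process with master equation (\ref{Master}) and
\[
\omega(p^{1-k})=\exp\bigl(-(\Delta_{k}+o(1))\,s\bigr),\qquad k=1,2,\ldots
\]
For example, if $p=2$ and $v=1/3$, then
\begin{equation}
\Delta(f_{\xi},f_{\xi'})=\frac{4m_{\ast}^{2}}{9}\,\frac{1-2^{-\alpha}}{2^{1-\alpha}-1}\,|\xi-\xi'|_{2}^{1-\alpha}. \label{Example_formula}
\end{equation}
Moreover, the overlaps of independent copies of the network are ultrametric and take infinitely many values (Corollary \ref{Cor_overlaps}).

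The main difficulty is to show that the network crosses a barrier in the Arrhenius time. The barriers are of order $s$, whereas the entropy and the inhibition are of the larger order $N$, and the inhibition destroys the monotonicity of the dynamics. We join configurations by paths that preserve the entropy and interpolate the total activity with a bounded error. Such paths exist by a mountain-climbing argument.

\subsection{Organization}
Section \ref{Section_related} discusses earlier work, and Section \ref{Section_prelim} contains the geometry of the tree that we need. Section \ref{Section_critical} studies the critical point, Section \ref{Section_states} the states, and Section \ref{Section_barriers} the barriers. Section \ref{Section_crossing} shows that the barriers determine the crossing times, and Section \ref{Section_diffusion} derives the master equation. Section \ref{Section_discussion} lists open problems.

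\section{\label{Section_related}Related work}

\subsection{Ultrametric diffusion}
Random walks on ultrametric spaces of states were proposed in \cite{OS}, following the discovery of ultrametricity in spin glasses \cite{MPV}. Their $p$-adic form is due to Avetisov, Bikulov, Kozyrev and Osipov \cite{ABK,ABKO}; barriers of the type (\ref{Example_formula}) correspond to the exponential landscapes of \cite{ABO}. The $p$-adic Brownian motion is a scaling limit of random walks whose jumps are ultrametric by construction \cite{PW,Weisbart}. Hierarchical limit dynamics are also known for the generalized random energy model \cite{FG}, where a tree of energies is part of the definition. In our model only the positions of the neurons form a tree. The states, the barriers and the Markov property of the reduced motion have to be derived.

\subsection{Hierarchical ferromagnets}
The equilibrium theory of Dyson's model is surveyed in \cite{BM}, and its use as a memory was proposed in \cite{Agliari}. Its dynamics has been studied near the critical point \cite{BB} and in the limit of zero temperature \cite{dHJ,MG}. The last two papers treat the transition between the two uniform configurations. Their energy profile is a discrete form of the function $\Tak$ below, and its maximum at $1/3$ appears in \cite{MG}. For Takagi functions in isoperimetric problems, see \cite{Lev}.

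\subsection{Droplets and bumps}
Local excitation with wider inhibition is the classical mechanism for bumps of activity \cite{Amari}. Theorem \ref{Theorem_states} is a hierarchical analogue of the Wulff construction \cite{BIV}, and Lemma \ref{Lemma_phases} replaces the classification of translation-invariant Gibbs states \cite{Raoufi}. On a square lattice, a droplet of fixed volume performs a Brownian motion in a zero-temperature limit \cite{GL}. This is the closest analogue of Theorem \ref{Theorem_main} known to us. Encoding a pair of configurations by two complementary splices is the method of Jerrum and Sinclair \cite{JS}. Mountain climbing was used to balance canonical paths for matchings in \cite{BRVV}.

\section{\label{Section_prelim}$p$-Adic preliminaries}

\subsection{Balls and activities}
A \emph{ball of level} $j$ is a coset of $p^{j}\Zp$ in $\Zp$. It has Haar measure $|B|=p^{-j}$ and $p$ children. The range of $\bP_{j}$ is the space $\D^{j}$ of functions constant on these balls, and $f(I)$, $I\in G_{j}$, are the values of $f\in\D^{j}$. The isometries of $\Zp$ are the automorphisms of the tree of balls. They form a compact group, which is transitive on pairs of points at a given distance, and they preserve the law of the network.

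We give $\X=\{f\in L^{2}(\Zp);|f|\leq1\}$ the metric
\[
d(f,f')=\sup_{B}\Bigl|\int_{B}(f-f')\Bigr|,
\]
where $B$ runs over all balls. Convergence in $\X$ means convergence of every $\bP_{k}f$, so $\X$ is compact. We write $\N(f,\delta)$ for its open balls. The letter $C$ denotes constants that depend only on $p,\alpha,\lambda,b,u$.

Put $\kappa_{0}=1$ and $\kappa_{j}=(1-p^{-\alpha})p^{\alpha j}$ for $j\geq1$, so that $Nc_{j}=s\kappa_{j}$. Define
\[
Q(f)=\sum_{j\geq0}\kappa_{j}\Vert f-\bP_{j}f\Vert_{2}^{2}=\sum_{j\geq1}p^{\alpha(j-1)}\Vert(\bP_{j}-\bP_{j-1})f\Vert_{2}^{2}.
\]
Then $\pi(\sigma)\propto w(\sigma)\exp(-\frac{bN}{2}(m(\sigma)-u/b)^{2})$, where
\begin{equation}
\log w(\sigma)=\frac{s}{2}\sum_{j=0}^{l}\kappa_{j}\Vert\bP_{j}\ba_{\sigma}\Vert_{2}^{2}=\frac{\lambda N}{2}\Vert\ba_{\sigma}\Vert_{2}^{2}-\frac{s}{2}Q(\ba_{\sigma}). \label{Weight}
\end{equation}
We shall use the elementary bound
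\begin{equation}
\sum_{j\geq0}\kappa_{j}\min\{p^{-j},t\}\leq Ct^{1-\alpha},\qquad t\geq0. \label{Geometric}
\end{equation}

\subsection{Perimeter and droplets}
Subsets of $\Zp$ are taken modulo null sets. A ball $B$ is \emph{full}, \emph{empty} or \emph{partial} for $E$ according as $|E\cap B|$ equals $|B|$, equals $0$, or lies strictly between. A \emph{droplet} is a set with at most one partial ball at each level.

Let $g$ be the function of period one with $g(y)=y(1-y)$ on $[0,1]$. It is even. For $y,y'\in[0,1]$, the number $g(y)+g(y')-g(y+y')$ equals $2yy'$ if $y+y'\leq1$, and $2(1-y)(1-y')$ otherwise. Hence
\begin{equation}
g(y)+g(y')\geq g(y+y'),\quad\text{with strict inequality if }y,y'\notin\Z. \label{Subadditive}
\end{equation}
The \emph{perimeter} of $E$ is $\Per(E)=Q(1_{E})=\sum_{j}\kappa_{j}V_{j}(E)$, where
\[
V_{j}(E)=\Vert1_{E}-\bP_{j}1_{E}\Vert_{2}^{2}=p^{-j}\sum_{B\text{ of level }j}g(p^{j}|E\cap B|).
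\]
We also have $V_{j}(E)=\frac{1}{2}p^{j}\iint_{|x-y|_{p}\leq p^{-j}}|1_{E}(x)-1_{E}(y)|\,dx\,dy$. So the perimeter of a Boolean combination of sets is at most the sum of their perimeters.

\begin{lemma}
\label{Lemma_iso}Let $\Tak(t)=\sum_{j\geq0}\kappa_{j}p^{-j}g(p^{j}t)$.
\begin{enumerate}
\item[(i)] $\Per(E)\geq\Tak(|E|)$, with equality if and only if $E$ is a droplet. Moreover, $\Tak(t)\leq Ct^{1-\alpha}$.
\item[(ii)] Every droplet $D$ contains an increasing family of droplets $D_{t}$ with $|D_{t}|=t$, $0\leq t\leq|D|$.
\item[(iii)] For $v\in(0,1)\smallsetminus\Z[1/p]$, the indicators of the droplets of measure $v$ form a Cantor set in $\X$, on which the isometries act transitively.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from (\ref{Subadditive}), applied at each level, and from (\ref{Geometric}). Given a droplet, order the children of every ball so that the full ones come first and the empty ones last. The droplet is an initial segment of the resulting lexicographic order on $\Zp$, and every initial segment is a droplet. This proves (ii). It also proves transitivity, since two such orders differ by an isometry. Finally, a droplet of measure $v$ is determined by choosing, for each $j\geq1$, one partial child and $v_{j}$ full children of its partial ball of level $j-1$. The first $k$ choices are equivalent to the knowledge of $\bP_{k}1_{E}$, and each choice has at least two outcomes. So the droplets form a Cantor set.
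\end{proof}

\section{\label{Section_critical}The critical point}

In this section we study the excitatory weights $w$. Consider a probability on $\{\pm1\}^{N}$ proportional to $\exp(\sum_{i<j}W_{ij}\sigma_{i}\sigma_{j}+h\sum_{i}\sigma_{i})$, with $W_{ij}=W_{ji}\geq0$ and $h\geq0$. We use three classical inequalities.
\begin{enumerate}
\item[(G1)] The expectation of any product of the $\sigma_{i}$ is nondecreasing in each $W_{ij}$ \cite{KS}.
\item[(G2)] If $h=0$ and $i\neq k$, then $\E\sigma_{i}\sigma_{k}\leq\sum_{j\neq i}W_{ij}\E\sigma_{j}\sigma_{k}$ \cite{Griffiths}.
\item[(G3)] $\E\sum_{i}\sigma_{i}$ is a concave function of $h\in[0,\infty)$ \cite{GHS}.
\end{enumerate}

\subsection{The pressure}
Let $\Ran_{l}=\{-1,-1+2/N,\ldots,1\}$ be the range of $m(\sigma)$, and let $z_{l}(m)$ be the sum of $w(\sigma)$ over the configurations with $m(\sigma)=m$. Let $k\leq l$, and put $\ba_{I}(x)=\ba(I+p^{k}x)$ for $I\in G_{k}$. Then $s_{l}Q(\ba)=s_{l}Q(\bP_{k}\ba)+s_{l-k}\sum_{I}Q(\ba_{I})$. By (\ref{Weight}),
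\begin{equation}
\sum_{\sigma:\ \bP_{k}\ba_{\sigma}=f}w(\sigma)=e^{-sQ(f)/2}\prod_{I\in G_{k}}z_{l-k}(f(I)),\qquad f\in\D^{k}, \label{Recursion}
\end{equation}
with the same $M$ on both sides.

Let $Z_{l}(h)$ and $Y_{l}(h)$ be the sum and the maximum of $z_{l}(m)e^{Nhm}$ over $m\in\Ran_{l}$. Taking $k=1$ in (\ref{Recursion}) gives $Z_{l}\leq Z_{l-1}^{p}$, and the constant functions $f$ give $Y_{l}\geq Y_{l-1}^{p}$. Hence, for fixed $M$, the limit $\Psi_{M}(h)=\lim_{l}N^{-1}\log Z_{l}(h)$ exists, and for every $l$
\begin{equation}
Y_{l}(h)\leq e^{N\Psi_{M}(h)}\leq Z_{l}(h)\leq(N+1)Y_{l}(h). \label{Sandwich}
\end{equation}
The function $\Psi_{M}$ is convex and even.

Let $\Phi(m)=\mathrm{Ent}(m)+\lambda m^{2}/2$, where $\mathrm{Ent}(m)$ is the entropy of a random sign with mean $m$. Then $e^{M\Phi}/(M+1)\leq z_{0}\leq e^{M\Phi}$ on $\Ran_{0}$. By (\ref{Sandwich}) with $l=0$,
\[
\lim_{M\rightarrow\infty}\Psi_{M}(h)=\Psi_{\infty}(h):=\max_{|m|\leq1}(\Phi(m)+hm).
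\]

\begin{definition}
For $M\leq\infty$, let $m_{\ast}(\lambda,M)$ be the right derivative of $\Psi_{M}$ at $0$, and let $\lambda_{c}(M)=\inf\{\lambda;m_{\ast}(\lambda,M)>0\}$. We write $m_{\ast}=m_{\ast}(\lambda,M_{\infty})$ and $\lambda_{c}=\lambda_{c}(M_{\infty})$.
\end{definition}

By (G1), $Z_{l}(h)/Z_{l}(0)=\E\cosh(Nhm)$ is nondecreasing in $\lambda$, and so is $m_{\ast}$. The maximizers of $\Phi$ are $\pm m_{\ast}(\lambda,\infty)$, the extreme solutions of $m=\tanh(\lambda m)$. Thus $\lambda_{c}(\infty)=1$. We set
\[
\varphi_{l,M}(m)=s^{-1}\bigl(N\Psi_{M}(0)-\log z_{l}(m)\bigr)\in[0,\infty].
\]
This function is even, and (\ref{Sandwich}) gives
\begin{equation}
s\,\varphi_{l,M}(m)\geq N\bigl(h|m|-\Psi_{M}(h)+\Psi_{M}(0)\bigr),\qquad h\geq0. \label{Legendre}
\end{equation}

\begin{proposition}
\label{Prop_critical}For every $M$, $1\leq\lambda_{c}(M)<\infty$. As $M\rightarrow\infty$, $m_{\ast}(\lambda,M)\rightarrow m_{\ast}(\lambda,\infty)$ and $\lambda_{c}(M)\rightarrow1$.
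\end{proposition}

\begin{proof}
Let $\E$ refer to the probability proportional to $w$. The couplings of each neuron add up to at most $\lambda$. For $\lambda<1$, (G2) gives $N\E m^{2}\leq(1-\lambda)^{-1}$, and then (G3) gives $\Psi_{M}(h)-\Psi_{M}(0)\leq h^{2}/(2-2\lambda)$. So $\lambda_{c}(M)\geq1$.

For a lower bound on $m_{\ast}$ we use a variant of Dyson's argument. By (\ref{Recursion}) and (\ref{Sandwich}),
\[
\E\,e^{sQ(\bP_{j}\ba)/2}=Z_{l-j}(0)^{p^{j}}/Z_{l}(0)\leq(N_{l-j}+1)^{p^{j}}.
\]
Jensen's inequality gives
\begin{equation}
\E\Vert(\bP_{j}-\bP_{j-1})\ba\Vert_{2}^{2}\leq2p^{\alpha}\log(N_{l-j}+1)/s_{l-j},\qquad1\leq j\leq l. \label{Dyson_bound}
\end{equation}
Summing, $\E m^{2}\geq\E\Vert\ba\Vert_{2}^{2}-C_{0}\log(M+1)/(\lambda M)$, where $C_{0}$ depends only on $p$ and $\alpha$.

Next let $\Phi_{M}=\max_{\Ran_{0}}\Phi$. By (\ref{Recursion}) with $k=l$ and the bound $Z_{l}(0)\geq Y_{0}(0)^{p^{l}}$, we have $\E\exp(N\int(\Phi_{M}-\Phi(\ba)))\leq(M+1)^{2p^{l}}$. Hence
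\[
\E\int(\Phi_{M}-\Phi(\ba))\leq2M^{-1}\log(M+1).
\]
So $\E\Vert\ba\Vert_{2}^{2}\rightarrow m_{\ast}(\lambda,\infty)^{2}$ as $M\rightarrow\infty$, uniformly in $l$. Since $\Phi_{M}-\Phi(m)\geq\lambda(1-m^{2})/2-\log2$, also $\E\Vert\ba\Vert_{2}^{2}\rightarrow1$ as $\lambda\rightarrow\infty$, uniformly in $l$.

The value $m$ has probability at most $e^{-s\varphi_{l,M}(m)}$, so (\ref{Legendre}) gives $\limsup_{l}\E m^{2}\leq m_{\ast}(\lambda,M)^{2}$ for fixed $M$. It follows that $\lambda_{c}(M)<\infty$ and that $\liminf_{M}m_{\ast}(\lambda,M)\geq m_{\ast}(\lambda,\infty)$. The matching upper bound follows from $m_{\ast}(\lambda,M)\leq(\Psi_{M}(h)-\Psi_{M}(0))/h$, $h>0$. The last assertion is a consequence.
\end{proof}

\subsection{The two phases}

\begin{lemma}
\label{Lemma_phases}Let $(l,M)\rightarrow(\infty,M_{\infty})$.
\begin{enumerate}
\item[(i)] For every $\lambda>0$ there are $\mu_{l,M}\in\Ran_{l}$ with $\mu_{l,M}\rightarrow m_{\ast}$ and $\varphi_{l,M}(\mu_{l,M})\rightarrow0$.
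\item[(ii)] If $\lambda>\lambda_{c}$, the lower semicontinuous function
\[
\varphi(m)=\liminf_{(l,M,m')\rightarrow(\infty,M_{\infty},m)}\varphi_{l,M}(m')
\]
vanishes only at $\pm m_{\ast}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $N/s\rightarrow\infty$, (\ref{Legendre}) shows that $\varphi(m)=\infty$ for $|m|>m_{\ast}$.

(i) Let $Nh=(s\log(N+1))^{1/2}$, and let $\mu$ attain the maximum $Y_{l}(h)$. By (\ref{Sandwich}) and the convexity of $\Psi_{M}$,
\[
0\leq s\,\varphi_{l,M}(\mu)\leq Nh\bigl(\mu-m_{\ast}(\lambda,M)\bigr)+\log(N+1).
\]
Hence $\varphi_{l,M}(\mu)\rightarrow0$, and $\liminf\mu\geq m_{\ast}$ by Proposition \ref{Prop_critical}. The first observation gives $\mu\rightarrow m_{\ast}$.

(ii) Choose $\lambda'\in(\lambda_{c},\lambda)$, and put $\eta=(1-\lambda'/\lambda)/2$ and $c=m_{\ast}(\lambda',M_{\infty})^{2}>0$. Let $\tilde{\pi}$ be proportional to $w\,e^{-\eta sm^{2}/2}$. Its couplings are nonnegative, because $c_{0}$ has only been replaced by $(1-\eta)c_{0}$. They dominate the couplings of the probability proportional to $w'e^{\eta sm^{2}/2}$, where primes refer to the gain $\lambda'$.

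Under the latter probability, the weight of $m$ is $\exp(-s'\varphi'_{l,M}(m)+\eta sm^{2}/2)$. There are $e^{o(s)}$ values of $m$, and $\varphi'_{l,M}\geq0$. So (i), applied to $\lambda'$, shows that $m^{2}\geq c-o(1)$ with probability tending to one. By (G1),
\begin{equation}
\liminf\E_{\tilde{\pi}}m^{2}\geq c. \label{Order}
\end{equation}

Let $\beta(t)$ be the mean of $m$ for the probability proportional to $\tilde{\pi}e^{stm}$. By (G3), $\beta$ is concave on $[0,\infty)$. Increasing functions of $|m|$ are positively correlated, so for fixed $t>0$
\[
\beta(t)=\frac{\E_{\tilde{\pi}}[\,|m|\tanh(st|m|)\cosh(stm)]}{\E_{\tilde{\pi}}\cosh(stm)}\geq\E_{\tilde{\pi}}[\,|m|\tanh(st|m|)]\geq c-o(1).
\]

Suppose that $\varphi(m_{0})=0$ with $0\leq m_{0}<m_{\ast}$, and pass to a sequence that realizes the lower limit. For $t=\eta m_{0}$, the weight of $m$ is proportional to
\[
\exp\bigl(-s\varphi_{l,M}(m)-\eta s(m-m_{0})^{2}/2\bigr),
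\]
which concentrates at $m_{0}$. If $m_{0}=0$, this contradicts (\ref{Order}). Otherwise $\beta(\eta m_{0})\rightarrow m_{0}$, and likewise $\beta(\eta m_{\ast})\rightarrow m_{\ast}$ by (i). We use concavity on $[t,\eta m_{\ast}]$, pass to the limit, and let $t\rightarrow0$. This gives $m_{0}\geq(1-m_{0}/m_{\ast})c+m_{0}$, a contradiction.
\end{proof}

\section{\label{Section_states}Critical organization of noisy $p$-adic DNNs}

\subsection{The region of uniqueness}

\begin{proposition}
\label{Prop_unique}If $m_{\ast}=0$ or $|u|>bm_{\ast}$, then $\ba_{\sigma}$ converges in $\X$, in $\pi$-probability, to a constant function.
\end{proposition}

\begin{proof}
Write $\Psi=\Psi_{M_{\infty}}$. By (G3), the derivatives of $N^{-1}\log Z_{l}$ are bounded concave functions on $(0,\infty)$, so $\Psi$ is differentiable away from $0$. Let $h$ minimize $\Psi(h)+(h-u)^{2}/(2b)$. Then $\bar{m}=(u-h)/b$ is a subgradient of $\Psi$ at $h$. If $h=0$, then $|u|\leq bm_{\ast}$, so $m_{\ast}=0$. In all cases, therefore, $\Psi'(h)$ exists and equals $\bar{m}$.

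For the probability proportional to $we^{Nhm}$, (\ref{Recursion}) and (\ref{Sandwich}) give
\[
\E\exp\bigl(tN_{l-k}(\bP_{k}\ba)(I)\bigr)\leq(N+1)^{p^{k}}\exp\bigl(N_{l-k}(\Psi_{M}(h+t)-\Psi_{M}(h))\bigr).
\]
By Chernoff's bound, for fixed $k$ and $\epsilon>0$, the event $\Vert\bP_{k}\ba-\bar{m}\Vert_{\infty}>\epsilon$ has probability exponentially small in $N$. The law $\pi$ is obtained by reweighting with $e^{-bN(m-\bar{m})^{2}/2}$. This factor is at most one, and its expectation is $e^{-o(N)}$. So the same event is negligible under $\pi$.
\end{proof}

\subsection{Splicing configurations}
We number the neurons from $1$ to $N$ so that those of any ball of level at most $l$ are consecutive. An \emph{arc} is a set of consecutive residues modulo $N$, possibly empty or full. There are at most $(N+1)^{2}$ arcs. Given $\sigma,\sigma'$ and an arc $J$, let $(\sigma_{J},\sigma'_{J})$ be the pair obtained by exchanging $\sigma_{i}$ and $\sigma'_{i}$ for all $i\in J$. For fixed $J$ this operation is an involution.

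\begin{lemma}
\label{Lemma_splice}Let $\rho\leq2$ be the maximum of $N^{-1}|\sum_{i}(\sigma'_{i}-\sigma_{i})|$, with $i$ running over an interval of $\{1,\ldots,N\}$. For every arc $J$,
\[
w(\sigma)w(\sigma')\leq e^{Cs\rho^{1-\alpha}}w(\sigma_{J})w(\sigma'_{J}),\qquad d(\ba_{\sigma'_{J}},\ba_{\sigma'})\leq2\rho.
\]
\end{lemma}

\begin{proof}
Let $f_{1}=\ba_{\sigma_{J}}-\ba_{\sigma}=\ba_{\sigma'}-\ba_{\sigma'_{J}}$ and $f_{2}=\ba_{\sigma'_{J}}-\ba_{\sigma}$. An arc meets a ball $B$ of level $j\leq l$ in at most two intervals. Hence $|\int_{B}f_{1}|\leq2\min\{p^{-j},\rho\}$, which gives the second inequality. By (\ref{Weight}),
\[
\log\frac{w(\sigma)w(\sigma')}{w(\sigma_{J})w(\sigma'_{J})}=s\sum_{j=0}^{l}\kappa_{j}p^{j}\sum_{B\text{ of level }j}\int_{B}f_{1}\int_{B}f_{2}.
\]
Only the balls that meet both $J$ and its complement contribute, and there are at most two at each level. Since $|\int_{B}f_{2}|\leq2p^{-j}$, the first inequality follows from (\ref{Geometric}).
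\end{proof}

\begin{lemma}
\label{Lemma_interior}For large $l$, $\varphi_{l,M}(m)\leq C$ for all $m\in\Ran_{l}$ with $|m|\leq\mu_{l,M}$.
\end{lemma}

\begin{proof}
Write $\mu=\mu_{l,M}$. If $m(\sigma)=-\mu$ and $m(\sigma')=\mu$, some initial interval $J$ gives $m(\sigma_{J})=m$ and $m(\sigma'_{J})=-m$. By Lemma \ref{Lemma_splice}, $z_{l}(\mu)^{2}\leq(N+1)e^{Cs}z_{l}(m)^{2}$.
\end{proof}

\subsection{A Cantor set of states}
From here to the end of Section \ref{Section_diffusion} we assume that the network is supercritical. For $E\subset\Zp$ put $f_{E}=m_{\ast}(2\cdot1_{E}-1)$, and define $\I:\X\rightarrow[0,\infty]$ by
\[
\I(f_{E})=2m_{\ast}^{2}\bigl(\Per(E)-\Tak(v)\bigr)\quad\text{if }|E|=v,
\]
with $\I=\infty$ at all other points. For $U\subset\X$ we write $\pi(U)=\pi(\ba_{\sigma}\in U)$.

\begin{theorem}
\label{Theorem_states}Assume (\ref{Super}). The function $\I$ is lower semicontinuous, and, for closed $Z$ and open $U$ in $\X$,
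\[
\limsup s^{-1}\log\pi(Z)\leq-\inf_{Z}\I,\qquad\liminf s^{-1}\log\pi(U)\geq-\inf_{U}\I.
\]
The zero set of $\I$ is the Cantor set $\M=\{f_{E};E\text{ is a droplet},\ |E|=v\}$. The law of $\ba_{\sigma}$ converges to the unique isometry-invariant probability $\mathfrak{m}$ on $\M$.
\end{theorem}

\begin{proof}
Give $\sigma$ the mass $w(\sigma)\exp(-N\Psi_{M}(0)-\frac{bN}{2}(m(\sigma)-u/b)^{2})$, which is proportional to $\pi(\sigma)$. Let $R(U)$ be the total mass of $\{\ba_{\sigma}\in U\}$, and let $\I_{0}=\I+2m_{\ast}^{2}\Tak(v)$. Thus $\I_{0}=Q/2$ wherever it is finite. We claim that, for every $f\in\X$, the upper and lower limits of $s^{-1}\log R(\N(f,\delta))$ both tend to $-\I_{0}(f)$ as $\delta\rightarrow0$.

The claim implies lower semicontinuity. By a finite covering of the compact space $\X$, it also implies the two bounds with $R,\I_{0}$ in place of $\pi,\I$. Dividing by $R(\X)$ and using Lemma \ref{Lemma_iso}, we obtain the stated bounds and the zero set. Every limit point of the laws is then an invariant probability on $\M$, and there is only one, by transitivity.

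To prove the claim, fix $k$. The function $\bP_{k}\ba_{\sigma}$ has $e^{o(s)}$ possible values $f'$. By (\ref{Recursion}), the mass of $\{\bP_{k}\ba_{\sigma}=f'\}$ is
\begin{equation}
\exp\Bigl(-\frac{s}{2}Q(f')-sp^{\alpha k}\int\varphi_{l-k,M}(f')-\frac{bN}{2}\Bigl(\int f'-\frac{u}{b}\Bigr)^{2}\Bigr). \label{Mass}
\end{equation}

\emph{Upper bound.} If $\ba_{\sigma}\in\N(f,\delta)$, then $\Vert f'-\bP_{k}f\Vert_{\infty}\leq p^{k}\delta$. Since $N/s\rightarrow\infty$, the limit in the claim is $-\infty$ if $\int f\neq u/b$. In any case it is at most
\[
-\frac{1}{2}Q(\bP_{k}f)-p^{\alpha k}\int\varphi(\bP_{k}f).
\]
As $k\rightarrow\infty$, $Q(\bP_{k}f)\rightarrow Q(f)$ and $\bP_{k}f\rightarrow f$ almost everywhere. By Fatou's lemma and Lemma \ref{Lemma_phases}(ii), $p^{\alpha k}\int\varphi(\bP_{k}f)\rightarrow\infty$ unless $|f|=m_{\ast}$ almost everywhere. Since $m_{\ast}(2v-1)=u/b$, the upper bound follows.

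\emph{Lower bound.} Let $f=f_{E}$, with $|E|=v$ and $\Per(E)<\infty$. Among the $y\in\D^{k}$ with $0\leq y\leq1$ and $\int y=v$, let $y_{k}$ be an extreme point that maximizes $\langle y,1_{E}\rangle$. Since $p^{k}v\notin\Z$, its values are $0$ or $1$ except on exactly one ball. Comparing with $y=\bP_{k}1_{E}$, we get
\[
\Vert y_{k}-1_{E}\Vert_{2}^{2}\leq\Vert y_{k}-1_{E}\Vert_{1}=2v-2\langle y_{k},1_{E}\rangle\leq2V_{k}(E).
\]
Hence $Q(y_{k}-\bP_{k}1_{E})\leq2p^{\alpha k}V_{k}(E)\rightarrow0$. Therefore $f_{k}=m_{\ast}(2y_{k}-1)$ satisfies $f_{k}\rightarrow f$ and $Q(f_{k})\rightarrow Q(f)$.

For large $l$, define $f'$ by replacing the values $\pm m_{\ast}$ of $f_{k}$ by $\pm\mu_{l-k,M}$, and the exceptional value by a point of $\Ran_{l-k}$ for which $|\int f'-u/b|\leq2/N$. Then $f'\rightarrow f_{k}$, so Lemma \ref{Lemma_interior} applies to the exceptional value. Thus (\ref{Mass}) is at least
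\[
\exp\bigl(-s\,[\,Q(f_{k})/2+Cp^{(\alpha-1)k}+o(1)]\bigr).
\]
If $\bP_{k}\ba_{\sigma}=f'$, then $d(\ba_{\sigma},f')\leq2p^{-k}$. So these activities lie in $\N(f,\delta)$ when $k$, and then $l$, are large. Letting $k\rightarrow\infty$ completes the proof.
\end{proof}

\begin{remark}
\label{Remark_states}In the variable $\ba=\tanh\bh$, the Lyapunov function of (\ref{Deterministic}) used in \cite{ZG} is $-\frac{1}{2}\langle\ba,\TW\ba\rangle-\int(u\ba+\mathrm{Ent}(\ba))$, up to a constant. For fixed $l$, any neighborhood $U$ of a global minimizer satisfies $s^{-1}\log\pi(U)\rightarrow0$ as $M\rightarrow\infty$, by Stirling's formula. Apply Theorem \ref{Theorem_states} with $M_{l}$ growing fast enough. It shows that, as $l\rightarrow\infty$, the global minimizers accumulate only on $\M$, and by symmetry they accumulate on all of it. So, for vanishing noise, our states are the limits of the equilibria of lowest energy of the deterministic network.
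\end{remark}

\section{\label{Section_barriers}The barriers between the states}

\begin{definition}
The \emph{barrier} $\Delta(f,f')$ between $f,f'\in\M$ is the infimum of the $\theta$ for which $f$ and $f'$ lie in the same connected component of $\{\I\leq\theta\}$.
\end{definition}

\begin{proposition}
\label{Prop_ultrametric}$\Delta$ is an isometry-invariant ultrametric on $\M$, and it defines the same topology as $d$.
\end{proposition}

\begin{proof}
Invariance and the ultrametric inequality are immediate. If $\Delta(f,f')=0$, the components of $f$ in the sets $\{\I\leq1/n\}$ form a decreasing sequence of compact connected sets containing $f'$. Their intersection is a connected subset of the Cantor set $\M$, so $f=f'$.

Let $E,E'$ be droplets of measure $v$ that agree outside a ball $B$, possibly $B=\Zp$. With $B_{t}$ as in Lemma \ref{Lemma_iso}(ii), remove $(E\smallsetminus E')\cap B_{t}$ from $E$ and add $(E'\smallsetminus E)\cap B_{t'}$. The result is a Boolean combination of $E$ and the droplets $E\cap B$, $E'\cap B$, $B_{t}$, $B_{t'}$. So its perimeter is at most $\Tak(v)+C|B|^{1-\alpha}$.

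The measures removed and added are continuous nondecreasing functions of $t$ and $t'$, with the same range. Hence the pairs $(t,t')$ for which they are equal form a connected set, which contains $(0,0)$ and $(|B|,|B|)$. It follows that $\Delta(f_{E},f_{E'})\leq C|B|^{1-\alpha}$. Thus $\Delta$ is finite and the identity $(\M,d)\rightarrow(\M,\Delta)$ is continuous. By compactness it is a homeomorphism.
\end{proof}

Let $v$ be radial. The partial balls of a droplet of measure $v$ shrink to a point $\xi$, and the other children of each of them are all full or all empty. Therefore $\M=\{f_{\xi};\xi\in\Zp\}$, where, on the sphere $|x-\xi|_{p}=p^{1-j}$,
\[
f_{\xi}(x)=m_{\ast}\ \text{ if }v_{j}=p-1,\qquad f_{\xi}(x)=-m_{\ast}\ \text{ if }v_{j}=0.
\]
The map $\xi\mapsto f_{\xi}$ is a homeomorphism that sends the Haar measure to $\mathfrak{m}$. For $k\geq1$ let $\delta_{k}>0$ be the distance in $\mathbb{R}$ from $v$ to $p^{1-k}\Z$, and put
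\[
R_{k}(t)=\sum_{j\geq k}\kappa_{j}p^{-j}\bigl[g(p^{j}t)+g(p^{j}(\delta_{k}-t))-g(p^{j}\delta_{k})\bigr].
\]

\begin{theorem}
\label{Theorem_barriers}Let $v$ be radial and $|\xi-\xi'|_{p}=p^{1-k}$. Then $f_{\xi}$ and $f_{\xi'}$ differ on a set of measure $2\delta_{k}$, and
\[
\Delta(f_{\xi},f_{\xi'})=\Delta_{k}:=2m_{\ast}^{2}\max_{0\leq t\leq\delta_{k}}R_{k}(t).
\]
Moreover, $C^{-1}\delta_{k}^{1-\alpha}\leq\Delta_{k}/m_{\ast}^{2}\leq C\delta_{k}^{1-\alpha}$ and $\Delta_{1}>\Delta_{2}>\cdots$.
\end{theorem}

\begin{proof}
Passing to complements replaces $v$ by $1-v$ and preserves the perimeter and all the $\delta_{j}$. So we may assume that $v_{k}=0$. Then $\delta_{k}=\sum_{j>k}v_{j}p^{-j}<p^{-k}$. Let $B,B'$ be the balls of level $k$ containing $\xi,\xi'$. The two droplets are $E_{0}\cup D$ and $E_{0}\cup D'$. Here $D\subset B$ and $D'\subset B'$ are droplets of measure $\delta_{k}$, and $E_{0}$ is a union of balls of level $k-1$ other than the parent of $B$ and $B'$. This gives the first assertion.

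Suppose that $|E|=v$ and $|E\cap B|=t$. For $j\geq k$, apply (\ref{Subadditive}) separately inside and outside $B$. Since $p^{j}(v-\delta_{k})\in\Z$, we get
\[
V_{j}(E)\geq p^{-j}\bigl[g(p^{j}t)+g(p^{j}(\delta_{k}-t))\bigr].
\]
For $j<k$ we use $V_{j}(E)\geq p^{-j}g(p^{j}v)$. Hence $\I(f_{E})\geq2m_{\ast}^{2}R_{k}(t)$. On a connected subset of $\{\I<\infty\}$ containing $f_{\xi}$ and $f_{\xi'}$, the continuous function $|E\cap B|$ takes every value in $[0,\delta_{k}]$. So the barrier is at least $\Delta_{k}$. Conversely, all these inequalities are equalities along the path $E_{0}\cup D_{t}\cup D'_{\delta_{k}-t}$, which joins the two droplets.

The upper estimate for $\Delta_{k}$ follows from $R_{k}(t)\leq\Tak(t)+\Tak(\delta_{k}-t)$. All the terms of $R_{k}$ are nonnegative. If $j\geq k$ is such that $y=p^{j}\delta_{k}\in[1/p,1)$, the $j$-th term of $R_{k}(\delta_{k}/2)$ equals $\kappa_{j}p^{-j}y^{2}/2$. This gives the lower estimate.

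Finally, $\delta_{k+1}=\min\{\delta_{k},p^{-k}-\delta_{k}\}$. Let $t\in(0,\delta_{k+1})$ maximize $R_{k+1}$. If $\delta_{k+1}=\delta_{k}$, put $t'=t$. Otherwise $\delta_{k}>p^{-k-1}$, and we choose $t'\in(0,p^{-k-1}]$ with $t+t'\in p^{-k-1}\Z$. In both cases $0<t'<\delta_{k}$. The terms $j>k$ of $R_{k}(t')$ are those of $R_{k+1}(t)$, and the term $j=k$ is positive by (\ref{Subadditive}). Hence $\Delta_{k}>\Delta_{k+1}$.
\end{proof}

\begin{example}
Let $p=2$ and $v=1/3$, so that $\delta_{k}=2^{1-k}/3$. Put $q=2^{\alpha-1}\in(\frac{1}{2},1)$ and $H(y)=\sum_{j\geq0}q^{j}g(2^{j}y)$. Then
\[
R_{k}(2^{-k}y)=(1-2^{-\alpha})q^{k}\bigl[H(y)+H(\tfrac{2}{3}-y)-H(\tfrac{2}{3})\bigr].
\]
Let $e_{j}=\mathrm{dist}(2^{j}y,\Z)-\frac{1}{3}$. We have $g(2^{j}y)\leq\frac{2}{9}+\frac{1}{3}e_{j}$ and $2e_{j}+e_{j+1}\leq0$. Consequently
\[
\sum_{j\geq0}q^{j}e_{j}=\sum_{j\geq0}\frac{q^{j+1}-(-1/2)^{j+1}}{2q+1}\,(2e_{j}+e_{j+1})\leq0,
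\]
and $H\leq H(\frac{1}{3})=H(\frac{2}{3})=\frac{2}{9}(1-q)^{-1}$. The maximum of $R_{k}$ is thus attained at $y=1/3$, which gives (\ref{Example_formula}).
\end{example}

\section{\label{Section_crossing}Crossing the barriers}

Let $\bS_{t}$ be the transition semigroup of the network. It is self-adjoint on $L^{2}(\pi)$, whose norm, like the operator norm, we denote by $\Vert\cdot\Vert$. The input of a neuron is at most $\lambda+b+|u|$ in absolute value, so the flip rates are bounded below. Hence the Dirichlet form $\mathcal{E}$ satisfies
\begin{equation}
\sum_{\sigma}\pi(\sigma)|\nabla F|^{2}(\sigma)\leq C\mathcal{E}(F),\qquad|\nabla F|^{2}(\sigma):=\sum_{i}(F(\sigma^{i})-F(\sigma))^{2}. \label{Dirichlet}
\end{equation}
By the spectral theorem, $\mathcal{E}(\bS_{t}F)\leq\Vert F\Vert^{2}/t$. For $U,U'\subset\X$ we put
\[
\V_{F}(U,U')=\sum_{\ba_{\sigma}\in U,\ \ba_{\sigma'}\in U'}\pi(\sigma)\pi(\sigma')(F(\sigma)-F(\sigma'))^{2}.
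\]

\subsection{Paths that interpolate the activity}

\begin{lemma}
\label{Lemma_mountain}For any $\sigma,\sigma'$ there is a sequence of distinct arcs, from the empty arc to the full one, such that consecutive arcs differ by one element and every arc $J$ of the sequence satisfies
\[
\Bigl|m(\sigma_{J})-m(\sigma)-\frac{\#J}{N}\bigl(m(\sigma')-m(\sigma)\bigr)\Bigr|\leq\frac{4}{N}.
\]
\end{lemma}

\begin{proof}
The partial sums $\Sigma(x)$ of $\sigma'_{i}-\sigma_{i}-m(\sigma')+m(\sigma)$ extend to an $N$-periodic function on $\Z$, with increments at most $4$ in absolute value. After a cyclic relabelling, $\Sigma$ has its minimum at $0$ and its maximum at some $n\in\{0,\ldots,N-1\}$. To a point $(x,y)$ of the grid $\{0,\ldots,n\}\times\{0,\ldots,N-n\}$ we attach the arc $\{-y+1,\ldots,x\}$ and the number $\Theta(x,y)=\Sigma(x)-\Sigma(-y)$. We need a nearest-neighbor path in $\{|\Theta|\leq4\}$ from $(0,0)$ to $(n,N-n)$.

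We have $\Theta\geq0$ on the sides $y=0$ and $x=n$, and $\Theta\leq0$ on the sides $x=0$ and $y=N-n$. Suppose there is no such path. By planar duality, a path in $\{|\Theta|>4\}$, with diagonal steps allowed, then joins the first pair of sides to the second. Along it $\Theta$ changes sign, although each step changes $\Theta$ by at most $8$. This is impossible.
\end{proof}

\begin{lemma}
\label{Lemma_local}There is a constant $C_{1}$ with the following property. If $0<\delta<1$, $p^{l}\geq\delta^{-1/2}$, $f\in\X$ and $U=\N(f,\delta)$, then every function $F$ satisfies
\[
\V_{F}(U,U)\leq C_{1}N^{4}\exp\bigl(C_{1}s\delta^{(1-\alpha)/2}\bigr)\,\pi\bigl(\N(f,C_{1}\sqrt{\delta})\bigr)\,\mathcal{E}(F).
\]
\end{lemma}

\begin{proof}
Let $\ba_{\sigma},\ba_{\sigma'}\in U$, and choose $k\leq l$ with $\delta^{-1/2}\leq p^{k}<p\delta^{-1/2}$. An interval of neurons consists of at most $p^{k}$ balls of level $k$ and two parts of such balls. So in Lemma \ref{Lemma_splice} we have $\rho\leq2\delta p^{k}+4p^{-k}\leq C\sqrt{\delta}$.

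Let $J$ be one of the arcs of Lemma \ref{Lemma_mountain}, and $t=\#J/N$. Up to errors of at most $4/N$, the numbers $m(\sigma_{J})$ and $m(\sigma'_{J})$ equal $(1-t)m(\sigma)+tm(\sigma')$ and $tm(\sigma)+(1-t)m(\sigma')$. The inhibition energy $\frac{bN}{2}(m-u/b)^{2}$ is convex in $m$, with derivative at most $CN$ in absolute value. So the splice raises its sum over the two configurations by at most $C$. Together with Lemma \ref{Lemma_splice}, this gives
\[
\pi(\sigma)\pi(\sigma')\leq Ce^{Cs\delta^{(1-\alpha)/2}}\pi(\sigma_{J})\pi(\sigma'_{J}),\qquad\ba_{\sigma'_{J}}\in\N(f,C\sqrt{\delta}).
\]
The configurations $\sigma_{J}$ lead from $\sigma$ to $\sigma'$, changing at most one neuron at each step. By the Cauchy--Schwarz inequality,
\[
(F(\sigma)-F(\sigma'))^{2}\leq(N+1)^{2}\sum_{J}|\nabla F|^{2}(\sigma_{J}).
\]
Multiply the two estimates and sum over $\sigma,\sigma'$. The map $(\sigma,\sigma',J)\mapsto(\sigma_{J},\sigma'_{J},J)$ is injective, so we may sum independently over the three new variables. The sum over $J$ contributes at most $(N+1)^{2}$, the sum over $\sigma'_{J}$ at most $\pi(\N(f,C\sqrt{\delta}))$, and the sum over $\sigma_{J}$ is bounded by (\ref{Dirichlet}).
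\end{proof}

\subsection{Mixing and trapping}

\begin{proposition}
\label{Prop_times}Let $\A\subset\M$ be nonempty, open and closed in $\M$. Let $U$ be an open neighborhood of $\A$ in $\X$ with $\overline{U}\cap\M=\A$, and let $\theta>0$.
\begin{enumerate}
\item[(i)] If $\Delta<\theta$ on $\A\times\A$, then $\V_{\bS_{t}F}(U,U)\rightarrow0$, uniformly for $t\geq e^{\theta s}$ and $|F|\leq1$.
\item[(ii)] If $\Delta>\theta$ on $\A\times(\M\smallsetminus\A)$, then $\Vert\bS_{t}1_{U}-1_{U}\Vert\rightarrow0$, uniformly for $t\leq e^{\theta s}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) By compactness, there is $\theta'<\theta$ such that $\A$ lies in one component $\mathcal{C}$ of $\{\I\leq\theta'\}$. Fix $\epsilon>0$ with $\theta'+5\epsilon<\theta$. For $f\in\mathcal{C}$ choose $\delta_{f}\in(0,1)$ so small that $C_{1}\delta_{f}^{(1-\alpha)/2}\leq\epsilon$ and that $\I\geq\I(f)-\epsilon$ on the closure of $\N(f,C_{1}\delta_{f}^{1/2})$. Cover $\mathcal{C}$ by finitely many balls $O_{i}=\N(f_{i},\delta_{f_{i}}/3)$ with $f_{i}\in\mathcal{C}$.

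If $O_{i}$ meets $O_{j}$ and $\delta_{f_{i}}\geq\delta_{f_{j}}$, both balls lie in $\N(f_{i},\delta_{f_{i}})$. For large $l$, Theorem \ref{Theorem_states} gives
\[
\pi\bigl(\N(f_{i},C_{1}\delta_{f_{i}}^{1/2})\bigr)\leq e^{3\epsilon s}\pi(O_{i}),\qquad\pi(O_{j})\geq e^{-(\theta'+\epsilon)s}.
\]
By Lemma \ref{Lemma_local},
\[
\frac{\V_{\bS_{t}F}(O_{i},O_{j})}{\pi(O_{i})\pi(O_{j})}\leq C_{1}N^{4}e^{(\theta'+5\epsilon)s}\,t^{-1}\longrightarrow0.
\]
The left side is the squared $L^{2}$ distance between the values of $\bS_{t}F$ at independent samples of $\pi(\cdot\,|\,O_{i})$ and $\pi(\cdot\,|\,O_{j})$. Since $\mathcal{C}$ is connected, any two balls of the cover are joined by a chain of intersecting balls. By the triangle inequality, the left side tends to zero for all $i,j$. Hence $\V_{\bS_{t}F}(O,O)\rightarrow0$ for $O=\bigcup_{i}O_{i}$. Finally, $\pi(\overline{U}\smallsetminus O)\rightarrow0$, because this closed set does not meet $\M$.

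(ii) The case $\A=\M$ is trivial, since then $\pi(U)\rightarrow1$. Otherwise there is $\theta'>\theta$ such that no component of the compact set $L=\{\I\leq\theta'\}$ meets both $\A$ and $\M\smallsetminus\A$. By the cut wire theorem \cite[Theorem 5.2]{Nadler}, $L$ is then the disjoint union of compact sets $L_{1}\supset\A$ and $L_{2}\supset\M\smallsetminus\A$. Choose $\delta>0$ with $3\delta<d(L_{1},L_{2})$, so small that $U$ contains the $\delta$-neighborhood of $\A$ and misses that of $\M\smallsetminus\A$.

The closed set $Z=\{\delta\leq d(\cdot,L_{1})\leq2\delta\}$ misses $L$, so $\pi(Z)\leq e^{-\theta's}$ for large $l$. The resets occur at total rate $N$, and after each of them the law is $\pi$. So the activity visits $Z$ before time $t$ with probability at most $(1+Nt)\pi(Z)\rightarrow0$. A flip moves the activity by at most $2/N$, so the activity cannot jump over $Z$. With probability tending to one, $\ba(0)$ and $\ba(t)$ are within $\delta$ of $\M$, and therefore both or neither lie in $U$. Thus
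\[
\Vert\bS_{t}1_{U}-1_{U}\Vert^{2}\leq\E\bigl(1_{U}(\ba(t))-1_{U}(\ba(0))\bigr)^{2}\longrightarrow0.\qedhere
\]
\end{proof}

\section{\label{Section_diffusion}Ultrametric diffusion}

\subsection{The dynamics in logarithmic time}
The values of an ultrametric on a compact space can accumulate only at $0$. Let $\theta>0$ not be a value of $\Delta$. The $\Delta$-balls of radius $\theta$ form a finite partition $\A_{1},\ldots,\A_{n}$ of $\M$ into open and closed sets. Let $U_{i}$ be the $\epsilon$-neighborhood of $\A_{i}$ in $\X$, with $\epsilon$ so small that the closures are disjoint. The isometries permute the $U_{i}$ transitively. So the numbers $\pi(U_{i})$ are equal, and they tend to $1/n$.

Let $\bPi_{\theta}$ be the orthogonal projection of $L^{2}(\pi)$ onto the span of the $1_{U_{i}}$. For $|F|\leq1$,
\[
\Vert F-\bPi_{\theta}F\Vert^{2}=\sum_{i}\frac{\V_{F}(U_{i},U_{i})}{2\pi(U_{i})}+o(1).
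\]
Proposition \ref{Prop_times} therefore gives
\begin{equation}
\sup_{t\geq e^{\theta s},\ |F|\leq1}\Vert(1-\bPi_{\theta})\bS_{t}F\Vert\rightarrow0,\qquad\sup_{t\leq e^{\theta s}}\Vert\bS_{t}\bPi_{\theta}-\bPi_{\theta}\Vert\rightarrow0. \label{Two_scales}
\end{equation}
Combining the first estimate with the adjoint of the second, we get
\begin{equation}
\sup_{|F|\leq1}\Vert\bS_{t}F-\bPi_{\theta}F\Vert\rightarrow0\qquad\text{for }t=e^{\theta s}. \label{Projection}
\end{equation}

\begin{theorem}
\label{Theorem_balls}Assume (\ref{Super}), and let $\theta>0$ not be a value of $\Delta$. Then $(\ba(0),\ba(e^{\theta s}))$ converges in law to a pair $(f,f')$ such that $f$ has law $\mathfrak{m}$ and, given $f$, the law of $f'$ is $\mathfrak{m}$ conditioned on $\{\Delta(f,\cdot)<\theta\}$.
\end{theorem}

\begin{proof}
Let $F,F'$ be continuous functions on $\X$. By (\ref{Projection}) and Theorem \ref{Theorem_states},
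\[
\E\,F(\ba(0))F'(\ba(e^{\theta s}))=\langle F,\bPi_{\theta}F'\rangle_{\pi}+o(1)\longrightarrow n\sum_{i}\int_{\A_{i}}F\,d\mathfrak{m}\int_{\A_{i}}F'\,d\mathfrak{m}.\qedhere
\]
\end{proof}

\subsection{The master equation}

\begin{theorem}
\label{Theorem_main}Assume (\ref{Super}), with fixed or vanishing noise, and assume that $v$ is radial, as is always the case for $p=2$. There are integers $K_{l}\rightarrow\infty$ and rates $\nu_{l,k}>0$, $1\leq k\leq K_{l}$, with the following properties.
\begin{enumerate}
\item[(i)] For every $k$, $s^{-1}\log\nu_{l,k}\rightarrow-\Delta_{k}$.
\item[(ii)] Let $\xi(t)$ be the process on $\Zp$ that starts from the Haar measure and, at rate $\nu_{l,k}$, jumps to a uniformly distributed point at distance $p^{1-k}$. For every $r\geq1$ and every continuous $F:\X^{r}\rightarrow\mathbb{R}$,
\[
\sup_{t_{1},\ldots,t_{r}\geq0}\bigl|\E F(\ba(t_{1}),\ldots,\ba(t_{r}))-\E F(f_{\xi(t_{1})},\ldots,f_{\xi(t_{r})})\bigr|\longrightarrow0.
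\]
\end{enumerate}
The master equation of $\xi(t)$ is (\ref{Master}), with $\omega(p^{1-k})=p^{k}\nu_{l,k}/(p-1)$ for $k\leq K_{l}$ and $\omega=0$ at smaller distances.
\end{theorem}

\begin{proof}
We first fix $K\geq1$ and $\theta\in(\Delta_{K+1},\Delta_{K})$, and write $\bPi=\bPi_{\theta}$. By Theorem \ref{Theorem_barriers}, the $\Delta$-balls of radius $\theta$ are the sets $\A_{I}=\{f_{\xi};\xi\in I+p^{K}\Zp\}$, $I\in G_{K}$. We identify $\D^{K}$ with the range of $\bPi$ by the map $\chi\mapsto\tilde{\chi}=\sum_{I}\chi(I)1_{U_{I}}$. This map is a multiple of an isometry, and the factor tends to one.

\emph{Step 1: an approximate semigroup.} The unit vectors in the range of $\bPi$ are uniformly bounded functions. The two estimates in (\ref{Two_scales}) together cover all times, and give
\begin{equation}
\sup_{t\geq0}\Vert(1-\bPi)\bS_{t}\bPi\Vert\rightarrow0. \label{Invariant}
\end{equation}
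Hence $\bG_{t}=\bPi\bS_{t}\bPi$ satisfies $\sup_{t,t'}\Vert\bG_{t+t'}-\bG_{t}\bG_{t'}\Vert\rightarrow0$.

\emph{Step 2: diagonalization.} The matrix entries of $\bG_{t}$ are the conditional probabilities $\mathbb{P}(\ba(t)\in U_{I'}\,|\,\ba(0)\in U_{I})$. By symmetry they depend only on the distance between $I$ and $I'$. So $\bG_{t}$ is a linear combination of $\bP_{0},\ldots,\bP_{K}$, and we can write
\[
\bG_{t}=\psi_{0}(t)\bP_{0}+\sum_{k=1}^{K}\psi_{k}(t)(\bP_{k}-\bP_{k-1}).
\]
Here $\psi_{0}\rightarrow1$ uniformly, since $\pi(\bigcup_{I}U_{I})\rightarrow1$. For $k\geq1$, fix $\chi\neq0$ in the range of $\bP_{k}-\bP_{k-1}$. Then $\psi_{k}(t)=\langle\tilde{\chi},\bS_{t}\tilde{\chi}\rangle_{\pi}/\Vert\tilde{\chi}\Vert^{2}$, and $\tilde{\chi}$ has mean zero. So $\psi_{k}$ decreases continuously from $1$ to $0$. Define $\tau_{k}$ by $\psi_{k}(\tau_{k})=e^{-1}$.

By Step 1, $\psi_{k}(t+t')-\psi_{k}(t)\psi_{k}(t')\rightarrow0$ uniformly. Hence $\psi_{k}(x\tau_{k})\rightarrow e^{-x}$ for every positive rational $x$. By monotonicity,
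\begin{equation}
\sup_{t\geq0}|\psi_{k}(t)-e^{-t/\tau_{k}}|\rightarrow0. \label{Exponential}
\end{equation}

\emph{Step 3: the time scales.} Put $\Delta_{0}=\infty$. If $\theta'\in(\Delta_{k+1},\Delta_{k})$, the $\Delta$-balls of radius $\theta'$ correspond to the balls of level $k$, on which $\chi$ is constant. Since $\pi$ concentrates near $\M$, it follows that $\Vert\bPi_{\theta'}\tilde{\chi}-\tilde{\chi}\Vert\rightarrow0$. If $\theta'\in(\Delta_{k},\Delta_{k-1})$, they correspond to the balls of level $k-1$, on which $\chi$ has mean zero, so $\Vert\bPi_{\theta'}\tilde{\chi}\Vert\rightarrow0$. By (\ref{Projection}), $\psi_{k}(e^{\theta's})$ tends to $1$ in the first case and to $0$ in the second. Hence $s^{-1}\log\tau_{k}\rightarrow\Delta_{k}$.

\emph{Step 4: the random walk.} Let $\xi(t)$ have the rates $\nu_{k}=(1-p^{-1})/\tau_{k}$, $k\leq K$. The average over the sphere of radius $p^{1-j}$ is the operator $(p\bP_{j-1}-\bP_{j})/(p-1)$. So the generator of $\xi(t)$ acts on the range of $\bP_{k}-\bP_{k-1}$ as multiplication by $-\gamma_{k}$, where
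\[
\gamma_{k}=\frac{p}{p-1}\nu_{k}+\sum_{j<k}\nu_{j}.
\]
Since the $\Delta_{k}$ decrease strictly, $\gamma_{k}\tau_{k}\rightarrow1$. By (\ref{Exponential}), $\bG_{t}$ differs from the transition operator of $\xi(t)\bmod p^{K}$ by $o(1)$, uniformly in $t$.

For $t_{1}\leq\cdots\leq t_{r}$, the Markov property gives
\[
\mathbb{P}\bigl(\ba(t_{i})\in U_{I_{i}}\text{ for all }i\bigr)=\bigl\langle1_{U_{I_{1}}},\bS_{t_{2}-t_{1}}1_{U_{I_{2}}}\cdots\bS_{t_{r}-t_{r-1}}1_{U_{I_{r}}}\bigr\rangle_{\pi}.
\]
Multiplication by $1_{U_{I}}$ preserves the range of $\bPi$. By (\ref{Invariant}) we may replace each $\bS$ by $\bG$, from right to left. So this probability equals $\mathbb{P}(\xi(t_{i})\equiv I_{i}\bmod p^{K}\text{ for all }i)+o(1)$, uniformly in the times.

\emph{Step 5: conclusion.} When $\ba(t_{i})\in U_{I}$, its distance to $\A_{I}$ tends to zero in probability, by Theorem \ref{Theorem_states}. The $d$-diameter of $\A_{I}$ is at most $2p^{-K}$. Hence the supremum in (ii) is at most $2rp^{-K}+o(1)$, uniformly over the functions $|F|\leq1$ that are $1$-Lipschitz in each variable.

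For each $K$ this is a countable family of limits, indexed by $r$, to which we add those of Step 3. By a diagonal argument they persist when $K=K_{l}$ tends to infinity slowly enough. This proves (i), and (ii) for Lipschitz functions, which are dense in $C(\X^{r})$.
\end{proof}

The states are also organized ultrametrically in the sense of spin glass theory \cite{MPV}.

\begin{corollary}
\label{Cor_overlaps}Under the assumptions of Theorem \ref{Theorem_main}, take finitely many independent samples of $\pi$. Their pairwise overlaps $N^{-1}\sum_{i}\sigma_{i}\sigma'_{i}$ converge jointly in law to the products $\langle f_{\xi},f_{\xi'}\rangle$, with independent uniform labels. The limits take infinitely many values and satisfy $q_{12}\geq\min\{q_{13},q_{23}\}$, where $q_{ij}$ denotes the overlap of the samples $i$ and $j$.
\end{corollary}

\begin{proof}
The symmetries of $\pi$ act transitively on the neurons of each ball of level $k$, and independently in different balls. Apply to $\sigma'$ an independent uniform symmetry in each ball. This preserves the law of the pair. Given the original pair, the overlap becomes an average of $p^{k}$ independent variables in $[-1,1]$, with expectation $\langle\bP_{k}\ba_{\sigma},\bP_{k}\ba_{\sigma'}\rangle$. So the overlap is within $p^{-k/2}$ of this product in $L^{2}$. Now use Theorem \ref{Theorem_states} and let $k\rightarrow\infty$. Finally, $\langle f_{\xi},f_{\xi'}\rangle=m_{\ast}^{2}(1-4\delta_{k})$ when $|\xi-\xi'|_{p}=p^{1-k}$, and the positive sequence $\delta_{k}$ is nonincreasing and tends to zero.
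\end{proof}

\section{\label{Section_discussion}Discussion and open problems}

\subsection{Hierarchy and criticality}
In this model the two organizations considered in \cite{ZG} are linked directly. Below $\lambda_{c}$ the only state is constant and carries no trace of the tree. Above $\lambda_{c}$, for inputs as in Theorem \ref{Theorem_main}, the set of states is a copy of $\Zp$. The network then stores a $p$-adic integer, and keeps its $k$-th digit for a time $e^{(\Delta_{k}+o(1))s}$. For a given $v$, every barrier is a fixed multiple of $m_{\ast}^{2}$. So the whole hierarchy of time scales appears at a single critical point.

\subsection{The role of the inhibition}
Any $b>0$ suffices, but the inhibition cannot be omitted. If $b=u=0$ and $\lambda>\lambda_{c}$, Lemma \ref{Lemma_phases} and (\ref{Dyson_bound}) show that the only states are the constants $\pm m_{\ast}$. If $b=0$ and $u\neq0$, the proof of Proposition \ref{Prop_unique}, with $h=u$, gives a single state. Thus the purely excitatory network does not perform a stationary walk on a hierarchy of states.

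\subsection{Further open problems}
\begin{enumerate}
\item Determine the prefactors of the rates $\nu_{l,k}$. We identify only their exponential order.
\item For odd $p$ and $v$ not radial, refine Theorem \ref{Theorem_balls} to a master equation. The state then records the full children of each partial ball, in addition to the point $\xi$.
\item Our barriers decrease like a power of the Hamming distance between states. The Vladimirov operator corresponds instead to barriers that are linear in the level. Find the class of kernels that leads to it.
\item Describe the relaxation from initial conditions far from equilibrium.
\end{enumerate}

\end{document}
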